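# Subgroup Change Point Detection and Identification with Time-Varying Nuisance Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change point inference for a given subgroup of coefficients in a high dimensional linear model. Liu, Zhang and Liu (2024) treat this problem when both the regression vectors and the precision matrix are very sparse. We remove both sparsity requirements and bound only the number of coefficients that ever change. Coefficients outside the subgroup may follow arbitrary bounded paths. Our test has exact size when nothing changes, and asymptotically exact size when only nuisance coefficients change. We determine the minimax detection rate at every change point location, including the regime beyond root-$n$ sparsity. We also remove the logarithmic factor from their localization rate and show that nuisance changes cause a phase transition in the minimax localization rate.

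## 1 Introduction

When regression data arrive in a natural order, one often wants to know whether certain effects are stable, even though others are expected to move. We consider the model
$$Y_i=X_i^\top\beta_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $(X_i,\epsilon_i)\in\mathbb R^p\times\mathbb R$ are i.i.d., the $\beta_i$ are deterministic, and $p$ may far exceed $n$. Let $\mathcal S$ be the set of coordinates $j$ for which $\beta_{ij}$ is not constant in $i$, and let $s\ge|\mathcal S|\vee1$. Given a subgroup $\mathcal G\subset\{1,\dots,p\}$, we test
$$H_{0,\mathcal G}:\ \mathcal S\cap\mathcal G=\emptyset\quad\text{versus}\quad H_{1,\mathcal G}:\ \beta_{i,\mathcal G}=\beta^{(1)}_{\mathcal G}\mathbf 1\{i\le k_*\}+\beta^{(2)}_{\mathcal G}\mathbf 1\{i>k_*\},\tag{1.2}$$
where $1\le k_*<n$ and $\delta=\beta^{(1)}_{\mathcal G}-\beta^{(2)}_{\mathcal G}\ne0$. Under $H_{1,\mathcal G}$ we also want to estimate $k_*$. We write
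$$\kappa=\|\delta\|_\infty,\qquad m=k_*\wedge(n-k_*),\qquad L=\log(np),\qquad \ell=\log(|\mathcal G|\log n).$$

For fixed $p$, structural change in regression is a classical subject; see Bai and Perron (1998). In high dimensions, most work concerns a change in the whole vector. Wang and Zhao (2022) gave an optimal test for sparse coefficients, and Xu et al. (2024) obtained limit laws for the estimated location. Gao and Wang (2022) allowed dense coefficients when $p<n$. Cho, Kley and Li (2025) allowed them for $p>n$ by scanning the covariance between $X_i$ and $Y_i$. Cho and Li (2025, 2026) extended that approach to dense changes and heavy tails, and added a permutation calibration.

These procedures react to changes outside $\mathcal G$, so they do not test (1.2). Cho, Kley and Li (2025) also give simultaneous confidence intervals for the coordinates of a jump, but only after segmentation and under approximate sparsity of the precision matrix. For two samples with dense coefficients, Zhu and Bradic (2016) list testing the equality of a subvector as a further problem.

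The closest work is Liu, Zhang and Liu (2024), henceforth LZL. They allow one change, common to all coordinates, with $m\ge n\tau_0$. The regression vectors must have $o(\tau_0\sqrt n/L)$ nonzero entries, the rows of the precision matrix must have $o(\sqrt n/L)$, and $L=O((n\tau_0)^\zeta)$ for some $\zeta<1/7$. Their bootstrap theorem is stated under the subgroup null, but its proof assumes that no coefficient changes at all. Under a further condition that bounds the $\ell_1$ norm of the jump, they detect $\kappa\gtrsim\sqrt{n\log(|\mathcal G|n)}/m$ and locate $k_*$ within $\log(|\mathcal G|n)/\kappa^2$.

Our contributions are the following. None of the upper bounds requires $\beta_i$ or the precision matrix to be sparse, and none limits the number of nuisance change points.

1. **Size.** Our test is exact for all $n$ and $p$ when nothing changes. It is asymptotically exact under the subgroup null when $sL\sqrt\ell=o(\sqrt n)$.

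2. **Detection.** The minimax rate for $\kappa$ is
$$\rho(m)=\sqrt{\frac{\ell}{m}}+\min\Big\{\frac{sL}{\sqrt{nm}},\sqrt{\frac{sL}{n}}\Big\}.\tag{1.3}$$
In the regime of LZL this has order $\sqrt{\ell/m}$, which improves their bound by a factor of at least $\sqrt{n/m}$.

3. **Identification.** The minimax localization rate is $\kappa^{-2}$ when $\kappa^2\gg sL/n$, and $\kappa^{-2}(1+s^2L^2/n)$ when $\kappa^2\ll sL/n$. In the regime of LZL both have order $\kappa^{-2}$.

The lower bounds are proved for $p\ge n$, $\log n\le|\mathcal G|\le p/2$ and $2\le s\le p^{1/2-\nu}$.

Section 2 describes the procedures, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix.

We write $\mathbf X$ for the design matrix, $\hat\Sigma=\mathbf X^\top\mathbf X/n$, $\Sigma=\mathbb EX_1X_1^\top$, and $e_j$ for the $j$th basis vector. The sub-exponential and sub-Gaussian Orlicz norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix. A bar denotes an average over the $n$ observations.

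## 2 Methodology

### 2.1 Test statistic

Call $u\in\mathbb R^n$ a *contrast* if $\sum_iu_i=0$. The vector $\Delta(u)=\sum_iu_i\beta_i$ is then supported on $\mathcal S$, however dense the $\beta_i$ are and however often they change. For a tuning constant $A$, we estimate it by
$$\hat\Delta(u)\in\arg\min\Big\{\|v\|_1:\Big\|\sum_iu_iX_iY_i-\hat\Sigma v\Big\|_\infty\le\lambda(u)\Big\},\qquad \lambda(u)=A\big(\|u\|_2\sqrt L+\|u\|_\infty L\big).\tag{2.1}$$
This is a Dantzig selector (Candès and Tao, 2007). Estimating a difference of coefficients directly from a pooled Gram matrix follows Cho, Kley and Li (2025).

For $j\in\mathcal G$ and $\mu=A\sqrt{L/n}$, define the score $z_j=(z_{ij})_{i\le n}$ by
$$z_j=\arg\min\Big\{\|z\|_2:\ \|\mathbf X^\top z/n-e_j\|_\infty\le\mu,\ \ \frac1n\sum_ie^{z_i^2/A^2}\le3\Big\},\tag{2.2}$$
with $z_j=0$ if the constraints cannot be met. This convex program is a variant of those of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). The de-biased contrast is
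$$\breve\Delta_j(u)=\hat\Delta_j(u)+\sum_iz_{ij}\big\{u_iY_i-X_i^\top\hat\Delta(u)/n\big\}.\tag{2.3}$$

The score need not approximate $\mathbf X\Sigma^{-1}e_j$. What we use is that the solution of (2.2) is unique, so permuting the observations permutes its entries. Given the unordered sample, a dense constant part of $\beta_i$ therefore contributes a centered permutation sum to (2.3). It adds variance but no bias.

Following Liu, Gao and Samworth (2021), we compare the two ends of the sample on a dyadic grid. For an integer $h_0\le n/2$, put
$$u_h=\frac{\mathbf 1_{[1,h]}-\mathbf 1_{(n-h,n]}}{\sqrt{2h}},\qquad \mathcal H=\{h_0,2h_0,4h_0,\dots\}\cap[1,n/2],\qquad T_{\mathcal G}=\max_{j\in\mathcal G,\,h\in\mathcal H}|\breve\Delta_j(u_h)|.$$

### 2.2 Approximating the null distribution

Fix $\alpha\in(0,1)$ and $B$ such that $\alpha(B+1)$ is an integer.

**Step 1.** For $a=(j,h)\in\mathcal G\times\mathcal H$, compute
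$$\hat\xi^a_i=u_{h,i}\big(z_{ij}Y_i-\overline{z_jY}\big)-z_{ij}X_i^\top\hat\Delta(u_h)/n.$$

**Step 2.** With i.i.d. $N(0,1)$ multipliers $\epsilon_i^*$, let $T^*_{\mathcal G}=\max_a|\sum_i\epsilon^*_i\hat\xi_i^a|$ and $\hat P=\mathbb P(T^*_{\mathcal G}\ge T_{\mathcal G}\mid\text{data})$.

**Step 3.** Recompute $\hat P$ on $B$ independent uniform reorderings of the pairs $(X_i,Y_i)$, obtaining $\hat P_1,\dots,\hat P_B$.

**Step 4.** Set $\Phi_{\mathcal G,\alpha}=1$ if $\hat P$ is among the $\alpha(B+1)$ smallest of $\hat P,\hat P_1,\dots,\hat P_B$, with ties broken at random.

Permuting a bootstrap $p$-value is the prepivoting device of Beran (1988) and Chung and Romano (2016). This test does not use $s$.

For large $s$ the bias of (2.3) cannot be ignored. Let
$$b(h)=\sqrt{sL/n}\,\sqrt{sL\wedge h},\qquad\text{so that}\qquad \rho(m)=\{\sqrt\ell+b(m)\}/\sqrt m.$$
Our second test takes $h_0=\lceil\ell\rceil$ and sets $\Psi_{\mathcal G}=1$ if $|\breve\Delta_j(u_h)|>C_1\{\sqrt\ell+b(h)\}$ for some $j\in\mathcal G$ and $h\in\mathcal H$. The constant $C_1$ is given in Lemma B.3.

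### 2.3 Change point identification

We treat the odd and the even observations as two ordered samples, of sizes $n_1$ and $n_2$. Each has its own scores, and $L$ and $\ell$ keep their values.

**Step 1.** On the odd sample, with $h_0=\lceil\ell\rceil$, let $(\hat j,\hat h)$ maximize $|\breve\Delta_j(u_h)|$. Let $\hat\varsigma$ be the sign of $\breve\Delta_{\hat j}(u_{\hat h})$, and put $h_1=\lceil\hat h/16\rceil$.

**Step 2.** On the even sample, for $1\le k<k'<n_2$, form the contrast
$$v_{kk'}=\frac{\mathbf 1_{(k,k']}}{k'-k}-\frac{\mathbf 1_{[1,h_1]}+\mathbf 1_{(n_2-h_1,n_2]}}{2h_1}.$$
Say that $k'$ beats $k$ if $\hat\varsigma\,\breve\Delta_{\hat j}(v_{kk'})>0$, and that $k$ beats $k'$ otherwise.

**Step 3.** Let $\mathrm{rad}(k)$ be the largest distance from $k$ to a point that beats it, or zero if there is none. Let $\tilde k$ minimize $\mathrm{rad}$, and return $\hat k=2\tilde k$.

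Step 3 is the tournament rule of Birgé (2006). It lets every comparison have its own bias correction. The estimator does not use $s$.

## 3 Theoretical properties

### 3.1 Basic assumptions

Fix $K\ge1$. Unless stated otherwise, constants depend only on $K$ and $A$.

**(A.1)** $\|v^\top X_1\|_{\psi_2}\le K\|v\|_2$ for all $v$.

**(A.2)** $\epsilon_1$ is centered and independent of $X_1$, with $\|\epsilon_1\|_{\psi_2}\le K$ and variance $\sigma^2\ge K^{-2}$.

**(A.3)** $\Sigma$ is invertible, and $\theta_j=\Sigma^{-1}e_j$ satisfies $\|\theta_j\|_2\le K$ for $j\in\mathcal G$. Also $v^\top\Sigma v\ge K^{-2}\|v\|_2^2$ whenever $\|v_{\mathcal S^c}\|_1\le\|v_{\mathcal S}\|_1$.

**(A.4)** $\max_i\|\beta_i\|_2\le K$, and $sL\le c_0n$ for a sufficiently small constant $c_0$.

**(A.5)** $A$ is a fixed constant that is sufficiently large in terms of $K$.

The last assumption is needed only for the asymptotics of $\Phi_{\mathcal G,\alpha}$.

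**(A.6)** $\ell^5\log^2n=o(h_0)$ and $\ell^7\log^2n=O(n)$.

**Remark 3.1.** Assumption (A.3) holds if $\lambda_{\min}(\Sigma)\ge1/K$. With $h_0\asymp n\tau_0$, (A.6) follows from the dimension condition of LZL. They state sub-Gaussianity coordinatewise, but their proofs use it for linear forms, as in (A.1).

LZL do not bound $\|\beta_i\|_2$. In their sparse model one can fit a lasso to the first $\lfloor n\tau_0/2\rfloor$ observations and subtract its predictions from the remaining responses. Given the fit, the remaining data satisfy (A.4) with probability tending to one, provided the jump has bounded $\ell_2$ norm. Their lasso lemmas assume this bound.

### 3.2 Main results

#### 3.2.1 Test size

Let $\mathcal F$ be the $\sigma$-field generated by the pairs $(X_i,\epsilon_i)$ listed in an independent, uniformly random order.

**Theorem 3.1.** (i) If the pairs $(X_i,Y_i)$ are i.i.d., then $\mathbb P(\Phi_{\mathcal G,\alpha}=1)=\alpha$, with no further assumption.

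(ii) Suppose that (A.1)–(A.6) and $H_{0,\mathcal G}$ hold, and that $sL\sqrt\ell=o(\sqrt n)$. Then
$$\sup_t\big|\mathbb P(T_{\mathcal G}\le t\mid\mathcal F)-\mathbb P(T^*_{\mathcal G}\le t\mid\text{data})\big|=o_p(1),$$
$\hat P$ is asymptotically uniform, and $\mathbb P(\Phi_{\mathcal G,\alpha}=1)\to\alpha$.

Part (i) covers the case treated in the proof of LZL. Part (ii) allows the nuisance coefficients to change at every observation. The factor $\sqrt\ell$ comes from anti-concentration of the maximum.

#### 3.2.2 Analysis under the alternative

**Theorem 3.2.** Suppose that (A.1)–(A.5) hold. The following statements are true for a sufficiently large constant $C_2$.

(i) Under $H_{0,\mathcal G}$, $\mathbb P(\Psi_{\mathcal G}=1)\le C(e^{-\ell}+n^{-1})$. Under $H_{1,\mathcal G}$ with $\kappa\ge C_2\rho(m)$, $\mathbb P(\Psi_{\mathcal G}=0)\le C(e^{-\ell}+n^{-1})$.

(ii) If (A.6) and $H_{1,\mathcal G}$ hold, with $m\ge h_0$ and $\kappa\ge C_2\rho(m)$, then $\mathbb P(\Phi_{\mathcal G,\alpha}=1)\to1$.

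Part (i) holds for $s$ up to order $n/L$ and puts no separate restriction on $k_*$.

**Theorem 3.3.** Suppose that (A.1)–(A.5) and $H_{1,\mathcal G}$ hold. For sufficiently large constants $C_3$ and $C_4$, if $\kappa\sqrt m\ge C_3(\sqrt\ell+sL/\sqrt n)$, then for all $x\ge1$,
$$\mathbb P\Big(|\hat k-k_*|>C\,\frac{x+\Lambda}{\kappa^2}\Big)\le C(e^{-x}+e^{-\ell}+n^{-1}),\qquad \Lambda=\frac{s^2L^2}{n}\,\mathbf 1\Big\{\kappa^2\le C_4\frac{sL}n\Big\}.$$

The signal condition has the order of the detection rate whenever $m\ge sL$ or $sL\lesssim\sqrt{n\ell}$. If $sL=O(\sqrt n)$, the theorem gives $|\hat k-k_*|=O_p(\kappa^{-2})$.

#### 3.2.3 Lower bounds

Let $\mathcal P$ be the set of models (1.1) with the following properties:

- $X_i\sim N(0,\Sigma)$, and $\epsilon_i\sim N(0,1)$ is independent of $X_i$;
- $\Sigma$ has spectrum in $[1/2,3/2]$, and every row of $\Sigma^{-1}$ has at most $s$ nonzero entries;
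- $\|\beta_i\|_2\le1$, and all $\beta_i$ are supported on a common set of size at most $s$.

These models satisfy (A.1)–(A.3) and the norm bound in (A.4) with $K=2$.

**Theorem 3.4.** Fix $\nu\in(0,1/2)$. Suppose that $p\ge n\to\infty$, $\log n\le|\mathcal G|\le p/2$, $2\le s\le p^{1/2-\nu}$ and $sL\le n$. There is a constant $c>0$, depending only on $\nu$, such that the following hold.

(i) Let $1\le m\le n/2$ and $0<\kappa\le c\{\rho(m)\wedge1\}$. Consider any test of $H_{0,\mathcal G}$ against $H_{1,\mathcal G}$ with $k_*=m$ and jump size $\kappa$. Its maximal type I and type II error probabilities over $\mathcal P$ sum to at least $1-o(1)$.

(ii) Let $2n^{-1/2}+sL/n\le\kappa\le1$. For all large $n$ and every estimator $\hat k$, some model in $\mathcal P$ with $m\ge n/4$ and jump size $\kappa$ satisfies
$$\mathbb P\Big(|\hat k-k_*|\ge\frac c{\kappa^2}\Big[1+\frac{s^2L^2}{n}\mathbf 1\Big\{\kappa^2\le c\frac{sL}{n}\Big\}\Big]\Big)\ge\frac14.$$

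Thus (1.3) is the minimax rate whenever $\rho(m)$ is below a small constant, and it does not improve if $\beta_i$ and the rows of $\Sigma^{-1}$ are also $s$-sparse. For $m\asymp n$, the rate $\sqrt{\ell/n}$ is attainable if and only if $sL=O(\sqrt{n\ell})$.

The localization bounds agree for $m\ge n/4$, except when $\kappa^2$ lies between two constant multiples of $sL/n$. If $sL\gg\sqrt n$, the minimax error drops across this band from order $sL$ to order $n/(sL)$.

## 4 Conclusions

For subgroup change point inference, it suffices to bound the number of coefficients that move. We have given the resulting minimax rates for detection and identification, and a test with exact or asymptotically exact size.

Two gaps remain. Asymptotically exact size is proved for $sL=o(\sqrt{n/\ell})$, whereas the conservative test keeps the rate $\sqrt{\ell/m}$ up to $sL\asymp\sqrt{n\ell}$. The lower bounds do not cover $s\gtrsim\sqrt p$ or $|\mathcal G|>p/2$. We have also not studied a data-driven choice of $A$ or numerical performance.

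# Appendix

## A Some notation

Write $(X_i,\epsilon_i)=(x_{\pi(i)},\eta_{\pi(i)})$, where the pairs $(x_q,\eta_q)_{q\le n}$ are i.i.d. and generate $\mathcal F$, and $\pi$ is an independent uniform permutation. Let $\tilde z_j$ solve (2.2) for the design $(x_q)$. By uniqueness, $z_{ij}=\tilde z_{\pi(i)j}$. Put
$$y_{iq}=x_q^\top\beta_i+\eta_q,\qquad g_j=\mathbf X^\top z_j/n,\qquad N_{ij}=z_{ij}Y_i-\mathbb E(z_{ij}Y_i\mid\mathcal F).$$
The quantities $\tilde z_j$, $y_{iq}$, $g_j$ and $\hat\Sigma$ are $\mathcal F$-measurable, and
$$\mathbb E(z_{ij}Y_i\mid\mathcal F)=g_j^\top\beta_i+\overline{z_j\epsilon}.\tag{A.7}$$

A contrast has *scale* $h$ if $\|u\|_\infty\le h^{-1/2}$ and $\|u\|_1\le2\sqrt h$. This implies $\|u\|_2^2\le2$. The contrast $u_h$ has scale $h$. We also note that $|\mathcal G||\mathcal H|\le2e^\ell$, $\ell\le L$ and $\kappa\le2K$. The constants $c$ and $C$ may change from line to line.

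## B Useful lemmas

**Lemma B.1.** Let $W=\sum_iD_{i\pi(i)}$ for a fixed real array $D$, and let $x>0$.

(i) If $q\mapsto D_{iq}$ has $\psi_1$ norm at most $w_i$ under the uniform law, then
$$\mathbb P\{|W-\mathbb EW|>C(\|w\|_2\sqrt x+\|w\|_\infty x)\}\le2e^{-x}.$$

(ii) If $|D_{iq}|\le\gamma$ and $n^{-1}\sum_{i,q}D_{iq}^2\le v^2$, then
$$\mathbb P\{|W-\mathbb EW|>C(v\sqrt x+\gamma x)\}\le2e^{-x}.$$

**Lemma B.2.** Under (A.1)–(A.5), there is an event $\mathcal E\in\mathcal F$ of probability at least $1-C/n$ on which:

(a) program (2.2) is feasible and $\|z_j\|_2^2\ge cn$, for all $j\in\mathcal G$;

(b) $\max_in^{-1}\sum_q\exp(cy_{iq}^2)\le3$;

(c) $v^\top\hat\Sigma v\ge c\|v\|_2^2$ whenever $\|v_{\mathcal S^c}\|_1\le\|v_{\mathcal S}\|_1$.

On $\mathcal E$ we have $|\tilde z_{qj}|\vee|y_{iq}|\le C\sqrt{\log n}$, and each map $q\mapsto\tilde z_{qj}y_{iq}$ has $\psi_1$ norm at most $C$. Lemma B.1(i) therefore gives, on $\mathcal E$ and for any fixed $w\in\mathbb R^n$,
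$$\mathbb P\Big(\Big|\sum_iw_iN_{ij}\Big|>C(\|w\|_2\sqrt x+\|w\|_\infty x)\ \Big|\ \mathcal F\Big)\le2e^{-x}.\tag{B.1}$$

**Lemma B.3.** Assume (A.1)–(A.5), and let $u$ be a fixed contrast of scale $h$. Then
$$\breve\Delta_j(u)-\Delta_j(u)=\sum_iu_iN_{ij}+R_j(u),\qquad R_j(u)=(g_j-e_j)^\top\{\Delta(u)-\hat\Delta(u)\}.\tag{B.2}$$
On $\mathcal E$, outside an event of probability at most $2n^{-3}$,
$$\max_{j\in\mathcal G}|R_j(u)|\le Cb(h),\qquad n^{-1}\|\mathbf X\{\hat\Delta(u)-\Delta(u)\}\|_2^2\le CsL.\tag{B.3}$$
There is a constant $C_1$ such that, if $h_0\ge\ell$, then with probability at least $1-C(e^{-\ell}+n^{-1})$,
$$|\breve\Delta_j(u_h)-\Delta_j(u_h)|\le C_1\{\sqrt\ell+b(h)\}\quad\text{for all }j\in\mathcal G,\ h\in\mathcal H.\tag{B.4}$$

We use two published facts about $Z\sim N(0,\Gamma)$ in $\mathbb R^M$ with $\min_a\Gamma_{aa}\ge c$. They are Nazarov's inequality and the Gaussian comparison inequality; see Chernozhukov, Chetverikov and Kato (2017) and Chernozhukov et al. (2022). For $Z'\sim N(0,\Gamma')$,
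$$\sup_t\mathbb P(t<\|Z\|_\infty\le t+\varepsilon)\le C\varepsilon\sqrt{\log(2M)},\tag{B.5}$$
$$\sup_t|\mathbb P(\|Z\|_\infty\le t)-\mathbb P(\|Z'\|_\infty\le t)|\le C\{\|\Gamma-\Gamma'\|_{\max}\log^2(2M)\}^{1/3}.\tag{B.6}$$

**Lemma B.4.** Let $D_{iq}\in\mathbb R^M$, with $M\le2e^\ell$ and $\ell\ge1$, be a fixed array with zero row sums and zero column sums. Put
$$W=\sum_iD_{i\pi(i)},\qquad \Gamma=\frac1n\sum_{i,q}D_{iq}D_{iq}^\top,\qquad \tilde\Gamma=\sum_iD_{i\pi(i)}D_{i\pi(i)}^\top.$$
Suppose that $c\le\Gamma_{aa}\le C$ for all $a$, $\|D_{iq}\|_\infty\le\gamma$ and $\gamma^2\ell^5\le1$. Then $\mathbb E\|\tilde\Gamma-\Gamma\|_{\max}\le C\gamma\sqrt\ell$, and for $Z\sim N(0,\Gamma)$,
$$\sup_t|\mathbb P(\|W\|_\infty\le t)-\mathbb P(\|Z\|_\infty\le t)|\le C(\gamma^2\ell^5)^{1/6}.$$

## C Proofs of main results

### C.1 Proof of Theorem 3.1

In (i), the data and their $B$ reorderings are exchangeable. The randomized rank of $\hat P$ is therefore uniform on $\{1,\dots,B+1\}$.

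We prove (ii) in four steps. Steps 1 and 4 use neither the null hypothesis nor the condition $sL\sqrt\ell=o(\sqrt n)$.

**Step 1 (the leading term).** For $a=(j,h)$ write $u=u_h$ and $\Delta=\Delta(u)$. Define
$$d^a_{iq}=\tilde z_{qj}\big(u_iy_{iq}-x_q^\top\Delta/n\big),\qquad D^a_{iq}=d^a_{iq}-n^{-1}\sum_{q'}d^a_{iq'}.$$
Since $\sum_iu_iy_{iq}=x_q^\top\Delta$, the array $d^a$ has zero column sums. Hence $D^a$ has zero row and column sums, and $W_a=\sum_iD^a_{i\pi(i)}=\sum_iu_iN_{ij}$ by (A.7).

The same identity shows that, on $\mathcal E$, the $i$th row of $D^a$ has root mean square at most $C(|u_i|+n^{-1/2})$ and entries at most $C(|u_i|+n^{-1/2})\log n$ in absolute value. Thus $\Gamma_{aa}\le C$, and we may take $\gamma=C\log n/\sqrt{h_0}$. By (A.6), $\gamma^2\ell^5\to0$.

We next bound $\Gamma_{aa}$ from below. Let $\mathrm{var}$ and $\mathrm{cov}$ denote empirical moments over the $n$ observations, and multiply vectors entrywise. Expand the variance of each row and drop the nonnegative variance of the part that does not involve $\eta$. Using $\sum u_i=0$ and $\sum u_i^2=1$, we get
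$$\Gamma_{aa}\ge\mathrm{var}(z_j\epsilon)+2\,\mathrm{cov}(z_j\epsilon,z_jf),\qquad f=\mathbf X\sum_iu_i^2\beta_i.\tag{C.1}$$
By Bernstein's inequality, $\|f\|_2^2\le Cn$ for all $h\in\mathcal H$ with probability tending to one.

Condition on $\mathbf X$, which determines $z_j$ and $f$. The covariance in (C.1) is then a linear form in $\epsilon$ with $\psi_2$ norm at most $C\|z_j\|_\infty^2\|f\|_2/n\le C\log n/\sqrt n$. So it is $O_p(\log n\sqrt{\ell/n})$ uniformly in $a$. Bernstein's inequality also gives, uniformly in $j$,
$$\mathrm{var}(z_j\epsilon)=\sigma^2\|z_j\|_2^2/n+O_p(\log n\sqrt{\ell/n}).$$
Hence $\min_a\Gamma_{aa}\ge c$ with probability tending to one.

Lemma B.4 now applies conditionally on $\mathcal F$. Let $F$ be the continuous, $\mathcal F$-measurable distribution function of $\|N(0,\Gamma)\|_\infty$. We obtain
$$\sup_t|\mathbb P(\|W\|_\infty\le t\mid\mathcal F)-F(t)|=o_p(1),\qquad\|\tilde\Gamma-\Gamma\|_{\max}=o_p(\ell^{-2}).\tag{C.2}$$

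**Step 2 (the remainder).** Under $H_{0,\mathcal G}$ we have $\Delta_j(u_h)=0$ for $j\in\mathcal G$. By Lemma B.3, with probability tending to one,
$$\big|T_{\mathcal G}-\|W\|_\infty\big|\le CsL/\sqrt n=o(\ell^{-1/2}).$$
By (B.5), the first statement in (C.2) also holds with $T_{\mathcal G}$ in place of $\|W\|_\infty$.

**Step 3 (the bootstrap).** Substituting (A.7) gives
$$\hat\xi^a_i-D^a_{i\pi(i)}=u_i\{g_j^\top(\beta_i-\bar\beta)-\bar N_j\}-\frac{g_j^\top\Delta}{n}-\frac{z_{ij}X_i^\top(\hat\Delta-\Delta)}{n}.$$
We bound the terms in turn. Since $\beta_i-\bar\beta$ is supported on $\mathcal S$,
$$|g_j^\top(\beta_i-\bar\beta)|\le|\beta_{ij}-\bar\beta_j|+2K\mu\sqrt s.$$
Since $\|u\|_1\le\sqrt n$, we have $|g_j^\top\Delta|\le\sqrt n\max_i|g_j^\top(\beta_i-\bar\beta)|$. By (B.1), $\max_j|\bar N_j|\le C\sqrt{\ell/n}$ with probability tending to one. By (B.3), the last term has Euclidean norm at most $C\sqrt{sL\log n/n}$. Therefore, with probability tending to one,
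$$\max_a\Big\{\sum_i(\hat\xi^a_i-D^a_{i\pi(i)})^2\Big\}^{1/2}\le2\max_{i,\,j\in\mathcal G}|\beta_{ij}-\bar\beta_j|+C\sqrt{\frac{sL\log n}{n}}.\tag{C.3}$$
Under $H_{0,\mathcal G}$ the first term vanishes. The second is $o(\ell^{-2})$, because
$$\frac{\ell^4sL\log n}{n}=\frac{sL\sqrt\ell}{\sqrt n}\cdot\frac{\ell^{7/2}\log n}{\sqrt n}\to0.$$

By Cauchy–Schwarz and (C.2), the bootstrap covariance matrix is within $o_p(\ell^{-2})$ of $\Gamma$ in $\|\cdot\|_{\max}$. By (B.6), the bootstrap distribution function is uniformly within $o_p(1)$ of $F$. With Step 2, this proves the displayed claim of the theorem. It also shows that $\hat P=1-F(T_{\mathcal G})+o_p(1)$, which is asymptotically uniform.

**Step 4 (the reordered data).** Let $\tau$ be an independent uniform permutation. Given $\tau$, each coordinate of $\sum_iu_iX_{\tau(i)}Y_{\tau(i)}$ is a sum of independent terms with $\psi_1$ norms at most $C|u_i|$. Its conditional mean is a coordinate of $\sum_iu_i\Sigma\beta_{\tau(i)}$, which is a centered permutation sum with entries bounded by $C|u_i|$. These constants depend only on $K$.

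Bernstein's inequality, Lemma B.1 and (A.5) show that, with probability tending to one, $v=0$ is feasible in (2.1) for the reordered data and every $h\in\mathcal H$. On that event $\hat\Delta=0$. The reordered statistic is then $\max_a|\sum_iD'^a_{i\tau(i)}|$, and its bootstrap summands are exactly $D'^a_{i\tau(i)}$, where
$$D'^a_{iq}=u_i\big(z_{qj}Y_q-\overline{z_jY}\big).$$

This array has zero row and column sums and entries at most $C\gamma$ in absolute value. Its variances are $\Gamma'_{aa}=\mathrm{var}(z_jY)$. With probability tending to one they are at most $(\overline{z_j^4}\,\overline{Y^4})^{1/2}\le C$. They are at least $c$ by the argument for (C.1), applied with $f_i=X_i^\top\beta_i$.

Lemma B.4 and (B.6), used conditionally on the data, show that the conditional law of $\hat P_1$ converges in probability to the uniform law.

Finally, $\hat P$ is a function of the data, and $\hat P_1,\dots,\hat P_B$ are conditionally i.i.d. Under $H_{0,\mathcal G}$ the vector $(\hat P,\hat P_1,\dots,\hat P_B)$ therefore converges in law to $B+1$ independent uniform variables. The rejection probability tends to $\alpha$. ∎

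### C.2 Proof of Theorem 3.2

The bound under $H_{0,\mathcal G}$ follows from (B.4). Under $H_{1,\mathcal G}$,
$$\Delta_j(u_h)=\delta_j\,(h\wedge m)/\sqrt{2h},\qquad j\in\mathcal G.\tag{C.4}$$
In (i), the inequalities $2K\ge\kappa\ge C_2\sqrt{\ell/m}$ force $m\ge h_0$. So in both parts $\mathcal H$ contains some $h\in(m/2,m]$. For this $h$, (B.4) gives
$$\max_{j\in\mathcal G}|\breve\Delta_j(u_h)|\ge\kappa\sqrt m/2-C_1\{\sqrt\ell+b(m)\}\ge(C_2/2-C_1)\{\sqrt\ell+b(m)\}.\tag{C.5}$$
This proves (i) when $C_2>4C_1$.

For (ii), let $\hat\sigma=\max_a\|\hat\xi^a\|_2$. By (C.2) and (C.3), $\hat\sigma\le C(1+\sqrt{sL\log n/n})$ with probability tending to one. It follows that
$$\sqrt\ell\,\hat\sigma\le C\{\sqrt\ell+b(m)\}.$$
Indeed, this is clear if $sL\log n\le n$. Otherwise (A.6) gives $sL\wedge m\ge\ell\log n$ for large $n$, so that $\sqrt{\ell sL\log n/n}\le b(m)$.

For large $C_2$, (C.5) now gives $T_{\mathcal G}>2\sqrt\ell\,\hat\sigma$. A Gaussian union bound yields $\hat P\le4e^{-\ell}\to0$. By Step 4 of Section C.1, the $B$ reordered $p$-values are asymptotically uniform. Hence $\hat P$ is the smallest with probability tending to one. ∎

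### C.3 Proof of Theorem 3.3

Let $m_1$ and $m_2$ be the values of $m$ in the two subsamples, so that $|m_i-m/2|\le1$. Let $k_2=\lfloor k_*/2\rfloor$ be the change point of the even sample. Since $\kappa\le2K$, we can make $m/\ell$ as large as needed by increasing $C_3$.

**Step 1 (the odd sample).** On the event (B.4), all errors are at most $\kappa\sqrt{m_1}/8$. By (C.4), the largest signal on the grid is at least $\kappa\sqrt{m_1}/2$. Hence
$$|\delta_{\hat j}|\,(\hat h\wedge m_1)/\sqrt{2\hat h}\ge\kappa\sqrt{m_1}/4.$$
This implies $|\delta_{\hat j}|\ge\kappa/3$, $\hat\varsigma=\mathrm{sign}(\delta_{\hat j})$ and $m_1/8\le\hat h\le8m_1$. In particular, $cm\le h_1\le m_2$. We condition on such an odd sample. The even sample is independent of it.

**Step 2 (reduction to comparisons with $k_2$).** If $\tilde k\ne k_2$, one of these two points beats the other. Therefore
$$|\tilde k-k_2|\le\mathrm{rad}(\tilde k)\vee\mathrm{rad}(k_2)=\mathrm{rad}(k_2).$$
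It suffices to show that $k_2$ beats every $k$ with $d=|k-k_2|\ge d_0:=C'(x+\Lambda)/\kappa^2$, for a large constant $C'$.

The population contrast in this comparison is $\delta_{\hat j}/2$ if $k<k_2$ and $-\delta_{\hat j}/2$ if $k>k_2$. So $k_2$ wins if the error is smaller than $\kappa/6$. By (B.2), the error has three parts: the remainder, the average of $N_{i\hat j}$ over the two end blocks, and its average between $k$ and $k_2$. We bound each by $\kappa/24$, working on $\mathcal E$ for the even sample.

**Step 3 (the remainder and the end blocks).** Put $h=d\wedge h_1$. After multiplication by $\sqrt h$, the contrast has scale $h$. The solution set of (2.1) is positively homogeneous in $u$. By (B.3) and a union bound over $k$, every remainder is at most
$$Cb(h)/\sqrt h=C\min\{\sqrt{sL/n},\ sL/\sqrt{nh}\}.$$
If $\kappa^2>C_4sL/n$, the first entry makes this at most $\kappa/24$. Otherwise both $d_0$ and $h_1$ exceed a large multiple of $s^2L^2/(n\kappa^2)$, and the second entry does so.

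By (B.1), the average over the end blocks is at most $C(\sqrt{\ell/h_1}+\ell/h_1)\le\kappa/24$ in absolute value, with probability at least $1-2e^{-\ell}$.

**Step 4 (the local average).** Let $S_d=\sum_{k_2<i\le k_2+d}N_{i\hat j}$, with terms beyond the sample set to zero. The left side is treated in the same way. Let $w$ be the smallest power of two with $w\ge1\vee\kappa^{-2}$, so that $1\le\kappa^2w\le C$. For integers $r\ge1$, (B.1) gives
$$\mathbb P(|S_{rw}|>\kappa rw/48\mid\mathcal F)\le2e^{-cr}.$$

Every increment $S_{rw+d}-S_{rw}$ with $d\le w$ is a sum over at most one dyadic sub-block of each length $w2^{-t}$, $t\ge0$. Apply (B.1) with $x=y+2t$, where $y\ge1$, to the $2^t$ sub-blocks of that length. With probability at least $1-Ce^{-y}$,
$$\max_{d\le w}|S_{rw+d}-S_{rw}|\le C\sum_{t\ge0}\sqrt{w2^{-t}}\,(y+2t)\le C\sqrt w\,y.$$
Take $y=cr$ with $c$ small. Since $\kappa\sqrt w\ge1$, the last bound is at most $\kappa rw/48$. Summing the failure probabilities over $r\ge\lfloor d_0/w\rfloor$ shows that $|S_d|\le\kappa d/24$ for all $d\ge d_0$, with probability at least $1-Ce^{-x}$.

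Thus $|\hat k-k_*|\le2d_0+1\le C(x+\Lambda)/\kappa^2$ with the stated probability. ∎

### C.4 Proof of Theorem 3.4

We adapt the joint perturbation of design and coefficients used by Cai and Guo (2017). Here the design is perturbed on the whole sample, but the coefficients only on a window. A nuisance change under the null makes the response variances agree. Constants in this proof depend only on $\nu$.

**Step 1 (a family of mixtures).** Assume $1\in\mathcal G$. Fix a window $I$ of $h$ observations, a set $H$ of coordinates, an integer $r\le|H|$, and $\omega,t\in[0,1/2]$. We require $1\notin H$ if $\omega>0$. Let $\zeta$ equal $r^{-1/2}$ on a uniformly chosen $r$-subset of $H$ and zero elsewhere. Set
$$\Sigma=\mathbf I+\omega(e_1\zeta^\top+\zeta e_1^\top),\qquad \beta_i=\frac{t\,(\zeta-\omega e_1)}{\sqrt{(1-t^2)(1-\omega^2)}}\quad(i\in I).$$
Outside $I$, the $\beta_i$ are fixed vectors that will be the same under the two hypotheses being compared.

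The spectrum of $\Sigma$ lies in $[1/2,3/2]$, and $\Sigma^{-1}$ equals the identity outside a block of size $r+1$. For $i\in I$ we have $\|\beta_i\|_2<1$ and
$$\mathrm{Var}(Y_i)=(1-t^2)^{-1},\qquad \mathrm{Cov}\big(X_i,\sqrt{1-t^2}\,Y_i\big)=t\sqrt{1-\omega^2}\,\zeta.$$

Let $\bar{\mathbb P}$ be the mixture over $\zeta$. Define a reference law $\mathbb Q$, with independent observations, as follows. All $X_i$ are $N(0,\mathbf I)$. For $i\in I$, $Y_i\sim N(0,(1-t^2)^{-1})$ is independent of $X_i$. For $i\notin I$, the conditional law of $Y_i$ given $X_i$ is unchanged. The law $\mathbb Q$ does not depend on $\omega$ or $H$.

For symmetric $E,E'$ of operator norm less than one, the likelihood ratios of $N(0,\mathbf I+E)$ and $N(0,\mathbf I+E')$ with respect to $N(0,\mathbf I)$ have inner product $\det(\mathbf I-EE')^{-1/2}$. If $E=v\zeta^\top+\zeta v^\top$ and $E'=v\zeta'^\top+\zeta'v^\top$, with $v$ orthogonal to $\zeta$ and $\zeta'$, this equals $(1-\|v\|_2^2\,\zeta^\top\zeta')^{-1}$.

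Inside $I$, apply this to $(X_i,\sqrt{1-t^2}\,Y_i)$, for which $\|v\|_2^2\le\omega^2+t^2\le1/2$. Outside $I$, apply it to $X_i$, for which $\|v\|_2^2=\omega^2$.

Let $J=r\zeta^\top\zeta'$ for an independent copy $\zeta'$. This variable is hypergeometric, so its moment generating function is at most that of $\mathrm{Bin}(r,r/|H|)$ (Hoeffding, 1963). Since $(1-y)^{-1}\le e^{2y}$ on $[0,1/2]$,
$$1+\chi^2(\bar{\mathbb P},\mathbb Q)\le\mathbb Ee^{2(n\omega^2+ht^2)J/r}\le\exp\Big\{\frac{r^2}{|H|}e^{2(n\omega^2+ht^2)/r}\Big\}.\tag{C.6}$$

**Step 2 (hiding a coefficient on the window).** Take
$$H=\mathcal G^c,\qquad r=s-1,\qquad t^2=\frac14\Big(1\wedge\frac{\nu r\log p}{h}\Big),\qquad 0\le\omega^2\le\frac{\nu r\log p}{4n}.$$
The exponent in (C.6) is at most $2p^{-\nu}$, so all these mixtures are within $o(1)$ of $\mathbb Q$ in total variation.

On $I$, the only nonzero coefficient in $\mathcal G$ is $\beta_{i1}\le-\omega t$. It is continuous in $\omega$ and vanishes at $\omega=0$. Since $L\le2\log p$ and $r\ge s/2$, every value
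$$0<\kappa\le c'\,b(h)/\sqrt h\tag{C.7}$$
equals $-\beta_{i1}$ for some admissible $\omega$, where $c'\le1/2$ is a positive constant. The mixtures for this $\omega$ and for $\omega=0$ are at total variation distance $o(1)$.

**Step 3 (proof of (i)).** Take $I=[1,m]$ and $\beta_i=0$ outside $I$. If $\kappa\le c'b(m)/\sqrt m$, Step 2 gives a null mixture and an alternative mixture, both over $\mathcal P$, at distance $o(1)$.

If instead $\kappa^2\le\frac14(1\wedge m^{-1}\log|\mathcal G|)$, take $\omega=0$, $r=1$ and $t=\kappa/\sqrt{1+\kappa^2}$. Then $H=\mathcal G$ gives alternatives with jump size $\kappa$, and $H=\mathcal G^c$ gives null models. In both cases the exponent in (C.6) is at most $|\mathcal G|^{-1/2}\to0$.

Since $\ell\le2\log|\mathcal G|$, these two cases cover all $\kappa\le c\{\rho(m)\wedge1\}$.

**Step 4 (proof of (ii)).** Let $k_0=\lceil n/4\rceil$ and $I=(k_0,k_0+h]$, with $h\le n/4$. Put $\beta_i=-\kappa e_1$ before $I$ and $\beta_i=0$ after $I$. Then $k_*=k_0$ if $\beta_{i1}=0$ on $I$, and $k_*=k_0+h$ if $\beta_{i1}=-\kappa$ on $I$. If the two resulting laws are within $1/2$ in total variation, every estimator errs by at least $h/2$ with probability at least $1/4$ under one of them.

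First take $h=\lfloor\kappa^{-2}\rfloor$ and $\Sigma=\mathbf I$, with $\beta_i=0$ or $\beta_i=-\kappa e_1$ on $I$. The Kullback–Leibler divergence is $h\kappa^2/2\le1/2$, so Pinsker's inequality gives the required bound.

Next suppose $\kappa^2\le c'^2sL/n$, and take $h=\lfloor c'^2s^2L^2/(n\kappa^2)\rfloor$. Then $h\ge\lfloor sL\rfloor\ge1$, and $h\le n/4$ because $\kappa\ge sL/n$. Condition (C.7) holds, so Step 2 supplies the two laws. The larger of the two values of $h$ gives the claim. ∎

## D Proofs of useful lemmas

### D.1 Proof of Lemma B.1

Carlen, Lieb and Loss (2006, Theorem 1.1) prove that, for nonnegative functions $f_i$,
$$\mathbb E\prod_if_i(\pi(i))\le\prod_i\Big\{n^{-1}\sum_qf_i(q)^2\Big\}^{1/2}.$$
Hence $\mathbb Ee^{t(W-\mathbb EW)}\le\{\mathbb Ee^{2t(W'-\mathbb EW')}\}^{1/2}$, where $W'=\sum_iD_{iJ_i}$ and the $J_i$ are i.i.d. uniform. The usual Bernstein bounds on the moment generating function of $W'$, followed by Chernoff's inequality, give both claims. ∎

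### D.2 Proof of Lemma B.2

Bernstein's inequality and a net argument show that, with probability at least $1-2/n$,
$$|v^\top(\hat\Sigma-\Sigma)v|\le\varepsilon:=C\sqrt{sL/n}\quad\text{for all }2s\text{-sparse unit vectors }v.$$
By Lemma 12 in the supplement of Loh and Wainwright (2012), this implies $|v^\top(\hat\Sigma-\Sigma)v|\le27\varepsilon(\|v\|_2^2+\|v\|_1^2/s)$ for all $v$. On the cone in (c) we have $\|v\|_1^2\le4s\|v\|_2^2$, so (c) follows from (A.3) and (A.4). We also get $\max_j\hat\Sigma_{jj}\le C$.

For (a), consider
$$z_i^\circ=\theta_j^\top X_i\,\mathbf 1\{(\theta_j^\top X_i)^2\le K^4\log(n/L)\}.$$
Truncation occurs with probability at most $2L/n$. By Cauchy–Schwarz, $\|\mathbb EX_iz_i^\circ-e_j\|_\infty\le C\sqrt{L/n}$, with $C$ depending only on $K$. Bernstein's inequality and (A.5) then give the first constraint in (2.2) for all $j\in\mathcal G$, with probability at least $1-2/n$.

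If $A^2\ge2K^4$, the variables $\exp\{(z_i^\circ)^2/A^2\}$ are bounded by $\sqrt{n/L}$ and have second moment at most 2. Their average exceeds 3 with probability at most $e^{-\sqrt{nL}/5}\le e^{-L}$. A union bound over $j$ proves feasibility. The bound on $\|z_j\|_2$ follows from
$$1/2\le1-\mu\le e_j^\top g_j\le\hat\Sigma_{jj}^{1/2}\|z_j\|_2/\sqrt n.$$

For (b), choose $c$ with $\mathbb Ee^{4cy_{iq}^2}\le2$. For each $i$, Markov's inequality for the fourth central moment bounds the failure probability by $C/n^2$. Now sum over $i$. ∎

### D.3 Proof of Lemma B.3

By (A.7) and $\sum u_i=0$, we have $\sum_iu_iz_{ij}Y_i=\sum_iu_iN_{ij}+g_j^\top\Delta$. Substituting this in (2.3) gives (B.2).

Next,
$$\sum_iu_iX_iY_i-\hat\Sigma\Delta=\sum_iX_i\big(u_iY_i-X_i^\top\Delta/n\big)$$
has mean zero. Its summands are independent, and each coordinate of the $i$th has $\psi_1$ norm at most $C(|u_i|+\|u\|_1/n)$, with $C$ depending only on $K$. By Bernstein's inequality and (A.5), $\Delta$ is feasible in (2.1) with probability at least $1-2pe^{-3L}\ge1-2n^{-3}$.

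On that event, $v=\hat\Delta-\Delta$ satisfies $\|v_{\mathcal S^c}\|_1\le\|v_{\mathcal S}\|_1$ and $\|\hat\Sigma v\|_\infty\le2\lambda(u)$. On $\mathcal E$, therefore,
$$c\|v\|_2^2\le v^\top\hat\Sigma v\le2\lambda(u)\|v\|_1\le4\lambda(u)\sqrt s\,\|v\|_2,$$
and so $\|v\|_1\le Cs\lambda(u)$. We also have $\|v\|_1\le2\|\Delta\|_1\le4K\sqrt{sh}$.

Recall that $\lambda(u)\le C(\sqrt L+L/\sqrt h)$. Use both bounds on $\|v\|_1$ if $h\ge L$, and only the second if $h<L$. In either case,
$$\|v\|_1\le C\sqrt s\,\sqrt{sL\wedge h}.$$
Thus $|R_j(u)|\le\mu\|v\|_1\le Cb(h)$ and $v^\top\hat\Sigma v\le2\lambda(u)\|v\|_1\le CsL$, which is (B.3).

Finally, (B.4) follows from (B.3), from (B.1) with $x=2\ell$, and from a union bound over $\mathcal G\times\mathcal H$. ∎

### D.4 Proof of Lemma B.4

We combine the transposition pair of the combinatorial central limit theorem (see Chen and Fang, 2015) with the smoothing of Chernozhukov, Chetverikov and Kato (2017). Using exchangeability to cancel the third-order term follows Fang and Koike (2021).

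**Step 1 (the conditional covariance).** Let $I,J$ be i.i.d. uniform indices. Let $U$ be the change in $W$ when $\pi(I)$ and $\pi(J)$ are swapped. Then $(W,W+U)$ is exchangeable and $\|U\|_\infty\le4\gamma$. Because the row and column sums vanish, $\mathbb E(U\mid\pi)=-2W/n$ and
$$V:=\frac n4\mathbb E(UU^\top\mid\pi)=\frac12\Big(\Gamma+\tilde\Gamma+Q+\frac{WW^\top}n\Big),\qquad Q=\frac1n\sum_{i,i'}D_{i\pi(i')}D_{i'\pi(i)}^\top.$$
Lemma B.1(ii) gives $\mathbb E\|\tilde\Gamma-\Gamma\|_{\max}\le C(\gamma\sqrt\ell+\gamma^2\ell)\le C\gamma\sqrt\ell$ and $\mathbb E\|W\|_\infty^2\le C\ell$. In $\mathbb EQ$, the terms with $i=i'$ contribute $\Gamma/n$ and the others contribute $\Gamma/\{n(n-1)\}$. So $\mathbb EQ=\Gamma/(n-1)$.

Fix $a,a'$ and let $r_i=n^{-1}\sum_q(|D^a_{iq}|+|D^{a'}_{iq}|)$, so that $\sum_ir_i^2\le C$. Swapping $\pi(i)$ and $\pi(i')$ changes $Q_{aa'}$ by at most $2\gamma(r_i+r_{i'})$. Reveal the values $\pi(i)$ in decreasing order of $r_i$. The increments of the resulting Doob martingale are at most $4\gamma r_i$ in absolute value. Azuma's inequality gives $\mathbb E\|Q-\mathbb EQ\|_{\max}\le C\gamma\sqrt\ell$.

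Since $c\le\Gamma_{aa}\le n\gamma^2$, we have $\ell/n\le C\gamma\sqrt\ell$. Hence
$$\mathbb E\|V-\Gamma\|_{\max}\le C\gamma\sqrt\ell.\tag{D.1}$$

**Step 2 (smoothing).** Append the negatives of all coordinates, so that the sup norm becomes a maximum. Put
$$\varepsilon=(\gamma^2\ell^5)^{1/6}/\sqrt\ell,\qquad \vartheta=\ell/\varepsilon,\qquad G(w)=\vartheta^{-1}\log\sum_ae^{\vartheta w_a}.$$
Then $0\le G(w)-\max_aw_a\le C\varepsilon$ and $\vartheta\|U\|_\infty\le4$. Let $f(w)=\phi((G(w)-t)/\varepsilon)$, where $\phi$ is a fixed smooth function that decreases from 1 to 0 on $[0,1]$.

The gradient $\varpi(w)=\nabla G(w)$ is a probability vector. The $k$th derivative of $G$ in direction $U$ is $\vartheta^{k-1}$ times the $k$th cumulant of $a\mapsto U_a$ under $\varpi(w)$. The chain rule and Jensen's inequality give
$$\sum_{a,a'}|\partial_{aa'}f|\le\frac{C\ell}{\varepsilon^2},\qquad |\nabla^4f(w)[U,U,U,U]|\le\frac{C\ell^3}{\varepsilon^4}\sum_a\varpi_a(w)U_a^4.$$
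Also $\varpi_a(w+yU)\le e^8\varpi_a(w)$ for $|y|\le1$.

**Step 3 (interpolation).** Let $W_\tau=\sqrt\tau\,W+\sqrt{1-\tau}\,Z$, with $Z$ independent of everything else. Gaussian integration by parts gives
$$2\frac{d}{d\tau}\mathbb Ef(W_\tau)=\tau^{-1/2}\,\mathbb E\,W^\top\nabla f(W_\tau)-\mathbb E\langle\Gamma,\nabla^2f(W_\tau)\rangle.$$
By exchangeability and $\mathbb E(U\mid\pi)=-2W/n$, the first term equals
$$\frac n4\,\mathbb E\int_0^1U^\top\nabla^2f(W_\tau+y\sqrt\tau\,U)\,U\,dy.$$
Apply the trapezoid rule in $y$. The two endpoint values have the same expectation, again by exchangeability. So this term is $\mathbb E\langle V,\nabla^2f(W_\tau)\rangle$, up to an error of at most
$$\frac{Cn\ell^3}{\varepsilon^4}\,\mathbb E\sum_a\varpi_a(W_\tau)U_a^4\le\frac{C\gamma^2\ell^3}{\varepsilon^4}\,\mathbb E\max_aV_{aa}\le\frac{C\gamma^2\ell^3}{\varepsilon^4}.$$
Integrating over $\tau$ and using (D.1), we obtain
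$$|\mathbb Ef(W)-\mathbb Ef(Z)|\le C\big(\gamma\ell^{3/2}\varepsilon^{-2}+\gamma^2\ell^3\varepsilon^{-4}\big).$$
By (B.5), removing the smoothing costs at most $C\varepsilon\sqrt\ell$. With our choice of $\varepsilon$, each of the three terms is at most $C(\gamma^2\ell^5)^{1/6}$. ∎
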